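# Selecting observers for source localization at all noise levels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider localizing a uniformly distributed source of diffusion in a connected network of $N$ nodes, with a known start time, unit edge delays and i.i.d. exponential observation noise. The $r$ observers that maximize the minimal pairwise Chernoff distance are known to give the best error exponent as the noise vanishes. We show that, for any fixed factor $A>1$, a single subset of $\mathcal O(r\log^2N)$ observers has error probability at most $A$ times that of the best $r$ observers, at every noise level simultaneously. For $e\le A\le N$, the size $\mathcal O(r\log^2N/\log A)$ suffices, and a family of networks of diameter two shows that this bound cannot be improved in general. For fixed $A$, a randomized polynomial-time algorithm finds such a subset with $\mathcal O(r\log^3N)$ observers.**

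***Keywords*—source localization, error exponent, multiple hypothesis testing, subset selection, graphs**

## I. Introduction

The origin of an epidemic or a rumor often has to be inferred from the infection times of a few monitored nodes [1]. These observers are chosen before the outbreak, when the variability of the reported times may still be unknown. Without noise, exact localization requires a resolving set. The smallest such set can be approximated within a logarithmic factor [2], and no better order is possible unless P = NP [3]. For random edge delays, it is shown in [4] that the optimal observers change with the variance, and separate heuristics are given for low and high variance. For general noisy tests, greedy selection has guarantees on the information gain [5]. An adaptive greedy policy for binary tests has guarantees on the error probability, with an overhead that depends on the noise rate [6]. Both methods take the noise distribution as input.

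The closest work is that of Zejnilović, Xavier, Gomes and Sinopoli [7], whose model we use. The source is uniform, the start time is known, every edge takes one time unit, and each observer reports after an independent exponential incubation period. Their Theorem 1 states that the $r$ observers with the largest minimal pairwise Chernoff distance have the best error exponent for vanishing noise. This criterion does not involve the noise level. However, the theorem controls only the exponent, the evidence for non-negligible noise is a simulation, and the optimal subset is found by exhaustive search.

We extend this guarantee from the exponent to the error probability itself, and from vanishing noise to all noise levels at once, at the cost of additional observers. For $1+2/N\le A\le N$, one subset of $\mathcal O(r\log^2N/\log A)$ nodes is within a factor $A$ of the best $r$ nodes at every noise level, even though the best $r$ nodes may change with the level (Theorem 1). For fixed $A$, such a subset with $\mathcal O(r\log^3N)$ nodes can be found in randomized polynomial time (Theorem 2).

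We also prove that the additional observers are needed. For every $A\ge e$, there are arbitrarily large networks that require $\Omega(r\log^2N/\log A)$ of them, regardless of computation (Theorem 3). Thus, for a fixed error factor, not knowing the noise level multiplies the budget by $\Theta(\log^2N)$ in the worst case.

## II. Source localization model

The network is a connected undirected graph with node set $V$, where $|V|=N\ge3$, and hop distance $d$. The source $S$ is uniform on $V$. An observer $o$ makes a single report

$$x_o=d(o,S)+n_o,$$

where the $n_o$ are independent and exponential with rate $\lambda$. For $O\subseteq V$, let $\boldsymbol a^s=(d(o,s))_{o\in O}$ and $\sigma_s=\mathbf 1^T\boldsymbol a^s$. Given $S=s$, the reports have density

$$p_s(\boldsymbol x)=\lambda^{|O|}e^{-\lambda(\mathbf 1^T\boldsymbol x-\sigma_s)}\,\mathbb I_{\{\boldsymbol x\ge\boldsymbol a^s\}}.\tag{1}$$

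Vector inequalities, maxima and positive parts are taken entrywise. Logarithms are natural, and all constants in $\mathcal O(\cdot)$ are absolute unless a parameter is said to be fixed.

Order the nodes by decreasing $\sigma_s$, breaking ties by label, and write $j\prec i$ if $j$ precedes $i$. By (1), the maximum likelihood estimator returns the first node $s$ with $\boldsymbol a^s\le\boldsymbol x$, so it does not depend on $\lambda$. We denote its error probability by $R_\lambda(O)$. No estimator has a smaller error probability, and hence adding observers cannot increase $R_\lambda$.

For $i\ne j$, define

$$\boldsymbol b^{ij}=(\boldsymbol a^j-\boldsymbol a^i)^+,\qquad f_{ij}(O)=\mathbf 1^T\boldsymbol b^{ij},\qquad \mathcal C(i,j)=\max\{f_{ij},f_{ji}\}.$$

Then $\lambda\mathcal C(i,j)$ is the Chernoff distance derived in [7], and integrating (1) gives

$$\int\min\{p_i,p_j\}\,d\boldsymbol x=e^{-\lambda\mathcal C(i,j)}.\tag{2}$$

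Let $C(O)=\min_{i\ne j}\mathcal C(i,j)$, which cannot decrease when observers are added. For a budget $1\le r\le N$, the benchmarks are

$$C^*=\max_{|O|=r}C(O),\qquad R^*_\lambda=\min_{|O|=r}R_\lambda(O).$$

Adjacent nodes satisfy $\mathcal C(i,j)\le|O|$, so $C^*\le r$.

Since $f_{ij}-f_{ji}=\sigma_j-\sigma_i$, we have $f_{ij}=\mathcal C(i,j)$ whenever $j\prec i$. A source $i$ is missed exactly when some predecessor is consistent with the reports. Therefore

$$NR_\lambda(O)=\sum_i\Pr(E_i),\qquad E_i=\bigcup_{j\prec i}\{\boldsymbol n\ge\boldsymbol b^{ij}\},\tag{3}$$

and the event indexed by $j$ has probability $e^{-\lambda\mathcal C(i,j)}$.

We call a subset $O$ **$\alpha$-universal** for the budget $r$ if

$$R_\lambda(O)\le e^\alpha R^*_\lambda\quad\text{for every }\lambda>0.$$

Thus $\alpha=\log A$ in the notation of the introduction.

## III. Observer node selection

### A. Error probability for non-negligible noise

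We separate the exponential decay from the rest of the error probability by writing

$$h_O(\lambda)=e^{\lambda C(O)}R_\lambda(O).$$

*Lemma 1:* For every $O$ there is an integer $m(O)\ge1$ such that, for all $\lambda>0$,

$$1/N\le h_O(\lambda)\le N/2,\tag{4}$$

$$\left|\frac{Nh_O(\lambda)}{m(O)}-1\right|\le N^2e^{-\lambda},\tag{5}$$

$$R_\lambda(O)\ge(1-1/N)\,e^{-\lambda|O|}.\tag{6}$$

*Proof:* Write $C=C(O)$. Keeping a closest pair in (3) gives the lower bound in (4), and the union bound gives the upper one.

Let $m_i$ be the number of distinct vectors $\boldsymbol b^{ij}$, $j\prec i$, whose entries sum to $C$, and let $m(O)=\sum_im_i$. All other vectors in (3) sum to at least $C+1$. So does the maximum of two distinct integer vectors that each sum to $C$. The first two Bonferroni inequalities give

$$m_i-\binom{m_i}{2}e^{-\lambda}\le e^{\lambda C}\Pr(E_i)\le m_i+Ne^{-\lambda}.$$

Summing over $i$ proves (5).

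Finally, root a spanning tree at a node $s_0$, and let $i'$ be the parent of $i$. Telescoping along paths, $\max_sp_s\le p_{s_0}+\sum_{i\ne s_0}(p_i-p_{i'})^+$. By (2), each term in the sum integrates to at most $1-e^{-\lambda|O|}$. Since $1-R_\lambda(O)=\frac1N\int\max_sp_s$, we obtain (6). ■

Inequality (4) contains Theorem 1 of [7], and shows that the subset proposed there is within a factor $N^2/2$ of $R^*_\lambda$ at every noise level. By (5), breaking ties in that criterion by the smallest $m(O)$ gives $r$ observers with $R_\lambda(O)/R^*_\lambda\to1$ as $\lambda\to\infty$.

The next lemma shows that $h_O$ varies slowly in $\log\lambda$, however small the error probability is. Its lower bound uses the representation of a union due to Karp and Luby [8]. Its upper bound uses the following result [9, Theorem 2.38]: if an increasing event of finitely many independent Bernoulli($p$) variables has probability $\varphi(p)$, then $\varphi(p^\gamma)\le\varphi(p)^\gamma$ for $\gamma\ge1$.

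*Lemma 2:* For every $O$, $\lambda>0$ and $\delta\ge0$,

$$N^{-2\delta}\le\frac{h_O((1+\delta)\lambda)}{h_O(\lambda)}\le N^\delta.$$

*Proof:* Let $\lambda'=(1+\delta)\lambda$ and $C=C(O)$. The event $E_i$ is an increasing function of the variables $\min\{\lfloor n_o\rfloor,N\}$. Each of them is distributed as the initial run of successes in $N$ independent Bernoulli($e^{-\lambda}$) trials. Hence

$$\Pr\nolimits_{\lambda'}(E_i)\le\Pr\nolimits_\lambda(E_i)^{1+\delta}\le\Pr\nolimits_\lambda(E_i)\,(Ne^{-\lambda C})^\delta.$$

Summing over $i$ gives the upper bound.

For the lower bound, let $\boldsymbol z$ have independent exponential entries of rate one. Given $\boldsymbol n\ge\boldsymbol b^{ij}$, the noise is distributed as $\boldsymbol b^{ij}+\boldsymbol z/\lambda$. Let $M_{ij}(\lambda)\ge1$ count the nodes $k\prec i$ with $\boldsymbol b^{ij}+\boldsymbol z/\lambda\ge\boldsymbol b^{ik}$. Sharing each outcome in $E_i$ equally among the events that contain it, we get

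$$NR_\lambda(O)=\sum_i\sum_{j\prec i}y_{ij},\qquad y_{ij}=e^{-\lambda\mathcal C(i,j)}\,\mathbb E\!\left[\frac1{M_{ij}(\lambda)}\right].$$

For fixed $\boldsymbol z$, $M_{ij}(\lambda)$ is nonincreasing in $\lambda$. Also, $y_{ij}\le e^{-\lambda\mathcal C(i,j)}$. Therefore

$$NR_{\lambda'}(O)\ge\sum y_{ij}e^{-\delta\lambda\mathcal C(i,j)}\ge\sum y_{ij}^{1+\delta}\ge N^{-2\delta}\Big(\sum y_{ij}\Big)^{1+\delta},$$

where the last step applies convexity to at most $N^2$ terms. By (4), $\sum y_{ij}\ge e^{-\lambda C}$, and the lower bound follows. ■

### B. One subset for all noise levels

We cover the range of $\lambda$ by a geometric grid, a standard device in parametric optimization [10]. Fix $1/N\le\alpha\le\log N$ and define

$$\Lambda=\log\frac{2r\log N}{\alpha},\qquad\delta=\frac{\alpha}{6\log N},\qquad\mu_k=\frac{\alpha}{2r}(1+\delta)^k.$$

Let $K$ be the first index with $\mu_K\ge\log(10N^3)$. Then

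$$\Lambda=\mathcal O(\log N),\qquad\mu_K=\mathcal O(\log N),\qquad K=\mathcal O(\Lambda\log N/\alpha).\tag{7}$$

Every subset satisfies $R_\lambda(O)\le1-1/N$. Thus (6) gives

$$R_\lambda(O)\le e^{\alpha/2}R^*_\lambda\quad\text{for all }O\text{ and all }\lambda\le\mu_0.\tag{8}$$

*Lemma 3:* Suppose that $C(O)\ge C^*$ and $R_{\mu_k}(O)\le e^{\alpha/2}R^*_{\mu_k}$. Then $R_\lambda(O)\le e^\alpha R^*_\lambda$ for all $\lambda\in[\mu_k,\mu_{k+1}]$ if $k<K$, and for all $\lambda\ge\mu_K$ if $k=K$.

*Proof:* Let $\mu=\mu_k$, and let $O'$ be an optimal subset of $r$ nodes at $\lambda$. We have

$$\frac{R_\lambda(O)}{R_\lambda(O')}=\frac{R_\mu(O)}{R_\mu(O')}\cdot e^{-(\lambda-\mu)(C(O)-C(O'))}\cdot\frac{h_O(\lambda)\,h_{O'}(\mu)}{h_O(\mu)\,h_{O'}(\lambda)}.$$

The first factor is at most $e^{\alpha/2}$. The second is at most one, because $C(O')\le C^*\le C(O)$. If $k<K$, Lemma 2 bounds the third by $N^{3\delta}=e^{\alpha/2}$. If $k=K$, (5) bounds it by $\big(\frac{1+\omega}{1-\omega}\big)^2$ with $\omega=1/(10N)$, and this is at most $e^{4\omega/(1-\omega)}\le e^{\alpha/2}$. ■

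We can now state the main result.

***Theorem 1:*** *For every connected network, budget $r$ and $1/N\le\alpha\le\log N$, there is an $\alpha$-universal subset with*

$$\mathcal O\!\left(\frac{r\Lambda\log N}{\alpha}\right)=\mathcal O\!\left(\frac{r\log^2N}{\alpha}\right)$$

*nodes.*

*Proof:* Take the union of a subset attaining $C^*$ and of subsets attaining $R^*_{\mu_1},\dots,R^*_{\mu_K}$. It has at most $(K+1)r$ nodes. By monotonicity and (8), it satisfies the hypotheses of Lemma 3 for $k=0,\dots,K$. That lemma and (8) together cover all $\lambda>0$, and (7) gives the size. ■

### C. Selection in polynomial time

The proof of Theorem 1 uses exact optimizers. We replace them by two greedy procedures. Running time is counted in real arithmetic operations, including exponentials, logarithms and uniform random draws.

The first procedure attains the optimal exponent. It handles the maximum in $\mathcal C(i,j)$ by multiplying two deficits, which is the OR construction of [11].

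*Lemma 4:* A subset with $C(O)\ge C^*$ and $|O|\le\lceil4r\log N\rceil$ can be found in deterministic polynomial time.

*Proof:* For $k=1,\dots,r$, let

$$\Delta_k(O)=\sum_{i<j}(k-f_{ij}(O))^+\,(k-f_{ji}(O))^+.$$

This is an integer smaller than $N^4$, and it vanishes exactly when $C(O)\ge k$.

Suppose $k\le C^*$, and let $O'$ attain $C^*$. For each pair, one of $f_{ij}(O')$ and $f_{ji}(O')$ is at least $k$, say the first. Add the nodes of $O'$ to $O$ separately. The resulting decreases of $(k-f_{ij}(O))^+$ sum to at least its current value, and the other factor never increases. Summing over pairs, some node lowers $\Delta_k$ by at least $\Delta_k/r$. Thus $\lceil4r\log N\rceil$ greedy additions bring $\Delta_k$ to zero. We run this for every $k$ and keep the subset with the largest $C(O)$. ■

The second procedure works at a fixed $\lambda$, which we omit from the notation. Let $\pi$ be the posterior of the source given the reports from $O$, and define

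$$t_s=\log(1/\pi_s),\qquad\Phi(O)=\mathbb E\log(1+t_S).$$

The criterion of [5] is the conditional entropy $H=\mathbb E\,t_S$. The outer logarithm keeps $\Phi$ closer to the error probability $R=R(O)$, as we now show.

Correct decisions contribute at most $\mathbb E[\pi_{\max}\log(1/\pi_{\max})]\le R$ to $\Phi$. By Jensen's inequality, errors contribute at most $R\log(1+H/R)$. Fano's inequality [12] gives $H\le R(1+\log(N/R))$. Hence

$$\Phi(O)\le R\,\big[1+\log\big(2+\log(N/R)\big)\big].\tag{9}$$

*Lemma 5:* For all subsets $O,O'$ and all $0<\gamma\le1/10$,

$$(1-4\gamma)R(O)\le R(O')+\frac3\gamma\sum_{o\in O'}\big[\Phi(O)-\Phi(O\cup\{o\})\big].$$

*Proof:* Condition on the reports from $O$, and discard the nodes with $\pi_s=0$. For $o\in O'\setminus O$, let $P^o_s$ be the law of $x_o$ under source $s$, and let $Q^o=\sum_s\pi_sP^o_s$. Observing $x_o$ subtracts $\log(dP^o_s/dQ^o)$ from $t_s$. By concavity, under source $s$ the expected decrease of $\log(1+t_s)$ is at least $D(P^o_s\|Q^o)/(1+t_s)$, where $D$ is relative entropy.

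Let $P_s$ and $Q$ be the products of these laws over $O'\setminus O$, and let $D_s=D(P_s\|Q)$. Relative entropy is additive over products, so the sum in the lemma is at least $\mathbb E\,G$, where

$$G=\sum_sG_s,\qquad G_s=\frac{\pi_sD_s}{1+t_s}.$$

Let $A_s$ be the regions in which the optimal estimator, given the additional reports, decides $s$. Write $c_s=P_s(A_s)$ and $\rho_s=Q(A_s)$, so that $\sum_s\rho_s=1$. Label the nodes so that $\pi_1$ is largest. The conditional error probabilities before and after the additional reports are $\eta=1-\pi_1$ and $\eta'=\sum_s\pi_s(1-c_s)\le\eta$. Their means are $R(O)$ and $R(O\cup O')\le R(O')$. It therefore suffices to prove

$$\eta-\eta'\le3G/\gamma+4\gamma\eta.\tag{10}$$

The Donsker–Varadhan inequality $\mathbb E_P\psi\le D(P\|Q)+\log\mathbb E_Qe^\psi$ implies, for every event $E$ and real $\theta$,

$$\theta P_s(E)\le D_s+(e^\theta-1)Q(E).\tag{11}$$

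Take $E=A_s$ and $\theta=\gamma(1+t_s)$, and use $e^\theta-1\le\theta e^\theta$. This gives

$$\pi_sc_s\le G_s/\gamma+\beta\rho_s,\qquad\beta=e^\gamma\pi_1^{1-\gamma}.\tag{12}$$

Suppose first that $\pi_1<1/2$. From $e^\gamma\le1/(1-\gamma)$ and $\pi_1^{1-\gamma}\le(1-\gamma)\pi_1+\gamma$, we get $\beta\le\pi_1+2\gamma\le\pi_1+4\gamma\eta$. Summing (12) over $s$ proves (10).

Suppose now that $\pi_1\ge1/2$, so that $\beta\le e^{2\gamma}\pi_1$. Apply (11) with $s=1$, $\theta=-\gamma$ and $E$ the complement of $A_1$. Since $1-e^{-\gamma}\ge\gamma e^{-\gamma}$, we obtain

$$1-\rho_1\le e^\gamma(D_1/\gamma+1-c_1).$$

Summing (12) over $s\ne1$ then gives

$$\begin{aligned}\eta-\eta'&=\sum_{s\ne1}\pi_sc_s-\pi_1(1-c_1)\\&\le\frac{G-G_1}{\gamma}+\frac{e^{3\gamma}\pi_1D_1}{\gamma}+(e^{3\gamma}-1)\,\pi_1(1-c_1).\end{aligned}$$

Here $\pi_1D_1\le2G_1$, $e^{3\gamma}\le1+4\gamma\le3/2$ and $\pi_1(1-c_1)\le\eta$. Thus (10) holds again. ■

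The error probability may be exponentially small in $N$, so direct simulation cannot estimate $\Phi$ accurately enough. We use importance sampling in the manner of [8].

*Lemma 6:* If $C(O)\ge C^*$ and $\mu_0\le\lambda\le\mu_K$, one can sample in polynomial time a variable $Y$ with $\mathbb E\,Y=\Phi(O)$ and $0\le Y\le\mathcal O(N^2\log N)\,R^*_\lambda$.

*Proof:* We have $\Phi(O)=\frac1N\int\phi$, where $\phi=\sum_sp_s\log(1+t_s)$. Let $q=\sum_{i<j}\min\{p_i,p_j\}$.

At a given $\boldsymbol x$, let $p_1$ be the largest density. Its term in $\phi$ is at most $p_1t_1\le\sum_{s\ne1}p_s\le q$. By (1), every other node with $p_s>0$ has $t_s\le\log N+\lambda N^2$. Hence $\phi\le\mathcal O(\log N)\,q$.

By (2) and (4), $U=\int q\le N^2e^{-\lambda C^*}\le N^3R^*_\lambda$. Choose a pair with probability $e^{-\lambda\mathcal C(i,j)}/U$, and set $\boldsymbol x=\max\{\boldsymbol a^i,\boldsymbol a^j\}+\boldsymbol n$. This vector has density $q/U$, so we can take $Y=U\phi(\boldsymbol x)/(Nq(\boldsymbol x))$. ■

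The algorithm starts from the subset of Lemma 4 and visits $\mu_1,\dots,\mu_K$ in order. At each level it performs $I=\lceil c_0r\Lambda/\alpha^2\rceil$ steps, where $c_0$ is a sufficiently large absolute constant. In a step, it estimates $\Phi(O\cup\{o\})$ for all $o\in V$ and adds a node with the smallest estimate. That node may already belong to $O$.

***Theorem 2:*** *For every connected network, budget $r$ and $1/N\le\alpha\le1$, this algorithm runs in time polynomial in $N$ and selects $\mathcal O(r\Lambda^2\log N/\alpha^3)$ nodes. With probability at least $1-1/N$, they form an $\alpha$-universal subset.*

*Proof:* The size is at most $\lceil4r\log N\rceil+KI$, as claimed, and the number of estimates is polynomial in $N$. Each estimate averages fresh samples from Lemma 6. By Hoeffding's inequality and a union bound, polynomially many samples make all estimates accurate to within $\alpha^2R^*_\lambda/(1600r)$, with probability at least $1-1/N$. The number of samples does not depend on $R^*_\lambda$. Assume that this accuracy holds.

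We show by induction that $R_{\mu_k}(O)\le e^{\alpha/2}R^*_{\mu_k}$ after level $k$. For $k=0$ this is (8). Let $k\ge1$ and $\lambda=\mu_k$, and suppose that the claim fails. By monotonicity, $R(O)>e^{\alpha/2}R^*$ throughout level $k$.

At the start of this level, the induction hypothesis and Lemma 3 give $R(O)\le e^\alpha R^*\le3R^*$. By (6), $R(O)>R^*\ge e^{-\lambda r}/2$, so $\log(N/R(O))=\mathcal O(r\log N)$. Then (9) gives $\Phi(O)=\mathcal O(\Lambda)R^*$.

At each step, apply Lemma 5 with an optimal $O'$ and $\gamma=\alpha/16$. Since $(1-\alpha/4)(1+\alpha/2)-1\ge\alpha/8$, some node lowers $\Phi$ by at least $\alpha^2R^*/(384r)$. The selected node therefore lowers it by at least $\alpha^2R^*/(800r)$. After $I$ steps $\Phi$ would be negative, a contradiction.

Later additions preserve these inequalities. Lemma 3 and (8) now show that the final subset is $\alpha$-universal. ■

## IV. Worst-case networks

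We next show that the number of observers in Theorem 1 has the right order. The network below contains many classes of nodes. Each class dominates the error probability near its own noise level, and reducing its error takes a constant fraction of $r$ observers that belong to that class alone.

***Theorem 3:*** *For every $\alpha\ge1$ and every integer $\nu\ge1$, there are a network of diameter two with $\log N=\Theta(\nu\alpha)$ and a budget $r$, such that every $\alpha$-universal subset has $\Omega(r\log^2N/\alpha)$ nodes. The implied constants are absolute.*

*Proof:* Set

$$g=\lceil\alpha/\log2\rceil+9,\quad J=g\nu,\quad B=2^{8g},\quad M=B^{2\nu}=2^{16J},\quad F=\nu4^JM^2.$$

*The network.* There is one class for each of the $\nu J$ distinct integers

$$w=k2^l,\qquad\nu\le k<2\nu,\quad J\le l<2J.$$

Its parameters are

$$\lambda_w=\frac{\log B}{w},\qquad u_w=M-\nu w>0,\qquad v_w=2\nu w,\qquad L_w=2^{2J-l}M.$$

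Class $w$ has $L_w$ groups of $M$ *members* each, and the members of each group are indexed by $1,\dots,M$. The class also contains the following nodes:

- For each index, $u_w$ *near* nodes, adjacent to the members of the class that have this index.
- For each index, $v_w$ *far* nodes, adjacent to the members of the class that have any other index.
- For each member, $w$ *private* nodes, adjacent to that member.

Finally, add $16M$ *separators*. Call each group a block, and let every other node be a block by itself. For each unordered pair consisting of a separator and a different block, join the separator to the whole block independently with probability $1/2$. There are no other edges.

Each class has $L_wMw\in[F,2F)$ private nodes. The near nodes, far nodes and separators together number at most $2\nu JM^2+16M\le F$. Let $r=3F$. Counting all nodes gives $M\le r\le N\le M^3$, so $\log N=\Theta(J)=\Theta(\nu\alpha)$.

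Consider two distinct blocks and the separators outside them. With probability at least $1-2e^{-M}$, at least $4M$ of these separators are adjacent to exactly one of the blocks, and at least one is adjacent to both. This follows from Hoeffding's inequality. There are at most $M^6$ pairs, so we can fix a graph in which it holds for all of them. This graph has diameter two. When all separators are observed, nodes in different blocks satisfy

$$\mathcal C(i,j)\ge\tfrac12\|\boldsymbol a^i-\boldsymbol a^j\|_1\ge2M.\tag{13}$$

For two members $i,j$ of the same group, $\boldsymbol b^{ij}$ equals 1 at the observed near and private nodes of $i$, and at the observed far nodes of $j$. It equals 2 at $i$ if $i$ is observed, and 0 elsewhere.

Fix a class $w'=k'2^{l'}$, and let

$$\lambda=\lambda_{w'},\qquad Z=L_{w'}Me^{-\lambda u_{w'}}=L_{w'}Me^{-\lambda M}B^\nu.$$

*The best $r$ observers.* Observe all separators, all near and far nodes, and the private nodes of class $w'$. These are at most $r$ nodes. In (3), confusions within the groups of a class $w\ne w'$ contribute at most

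$$L_wMe^{-\lambda u_w}\min\{1,Me^{-\lambda v_w}\}=Z\,2^{l'-l}B^{-\nu|w-w'|/w'}.\tag{14}$$

The equality follows from $e^{-\lambda u_w}=e^{-\lambda M}B^{\nu w/w'}$ and $Me^{-\lambda v_w}=B^{2\nu(1-w/w')}$. We bound the contributions to (3) in four parts.

1. If $l\ge l'-1$, then $|w-w'|=y2^{l'-1}$ for an integer $y\ge1$, and each $y$ occurs at most twice. Also, $\nu|w-w'|/w'\ge y/4$. These classes contribute at most $4Z\sum_{y\ge1}B^{-y/4}\le8\cdot4^{-g}Z$.
2. If $l\le l'-2$, then $w\le w'/2$. By (14), these classes contribute at most $\nu J2^JB^{-\nu/2}Z\le J^28^{-J}Z\le4^{-g}Z$.
3. Class $w'$ contributes at most $Ze^{-\lambda w'}=Z/B\le4^{-g}Z$, because its private nodes are observed.
4. By (13), pairs in different blocks contribute at most $N^2e^{-2\lambda M}\le N^2e^{-\lambda M}Z$. This is at most $4^{-g}Z$, since $\lambda M\ge2^{13J}$ and $N^2\le2^{96J}$.

Consequently,

$$NR^*_\lambda\le11\cdot4^{-g}Z.\tag{15}$$

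*Subsets with few private nodes.* Suppose that $O$ contains fewer than $F/32$ private nodes of class $w'$. Call a member of this class *light* if $O$ contains at most $w'/8$ of its private nodes. Fewer than $F/(4w')\le L_{w'}M/4$ members are not light. Hence at least half of the groups have at least $M/2$ light members. Choose $M/2$ light members in each such group.

Enlarge $O$ so that it contains exactly $w'/8$ private nodes of each chosen member, and all nodes that are not private nodes of chosen members. This cannot increase the error probability.

In (3), keep only the chosen members and their chosen predecessors in the same group. The far nodes of different predecessors are disjoint, and $e^{-\lambda v_{w'}}=1/M$. Thus each of these groups contributes at least

$$e^{-\lambda(u_{w'}+w'/8+2)}\sum_{y=0}^{M/2-1}\big[1-(1-1/M)^y\big].$$

The sum equals $M[(1-1/M)^{M/2}-1/2]\ge M/10$. Moreover, $e^{-\lambda w'/8}=2^{-g}$, and $e^{-2\lambda}\ge1/2$ because $\lambda\le6g/2^g$. Adding the contributions of these groups gives $NR_\lambda(O)\ge2^{-g}Z/40$. Together with (15), this yields

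$$\frac{R_\lambda(O)}{R^*_\lambda}\ge\frac{2^g}{440}>e^\alpha.$$

An $\alpha$-universal subset must therefore contain at least $F/32$ private nodes from each of the $\nu J$ classes. Its size is at least $r\nu J/96=rJ^2/(96g)=\Omega(r\log^2N/\alpha)$. ■

For $\nu=1$ and large $\alpha$, Theorem 3 gives networks in which every subset of $r$ nodes is worse than the optimum by a factor $N^c$ at some noise level, for an absolute constant $c>0$. The criterion of [7] loses at most $N^2/2$ by (4). Hence a polynomial loss is unavoidable for any criterion that uses $r$ observers and is independent of the noise level.

## V. Conclusion

For exponential observation noise, a known start time and unit edge delays, we have shown that one observer subset can be nearly optimal in error probability at all noise levels. Staying within a factor $A\ge e$ of the best $r$ observers takes $\mathcal O(r\log^2N/\log A)$ observers for $A\le N$, and some networks require this many. For fixed $A$, the polynomial-time algorithm exceeds this bound by at most a factor $\mathcal O(\log(2r\log N))$. We do not know whether this factor can be removed, or what the optimal dependence on $A$ is as $A\to1$. The constants have not been optimized. Other noise distributions and an unknown start time are left for future work.
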